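# The Cost of Discretizing Minimum Divergence Under Integral Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shekhar and Agrawal (2026) derive duals of constrained minimum divergences on $[0,1]^K$ by passing to the limit along finitely supported distributions. We determine how fast any such discretization can converge, for relative entropy ($\mathrm{KL}_{\inf}$) and squared Hellinger distance. The error $\epsilon$ is measured uniformly over constraint values in a fixed interior ball, for the worst distribution. For the mean constraint, $\Theta(\log^{2K}(1/\epsilon))$ atoms are necessary and sufficient. For $\mathrm{KL}_{\inf}$ with $J$ continuous constraints, the worst-case exponent of $1/\epsilon$ is exactly $2-2/\sqrt{J+1}$ when $J+1$ is a perfect square, and is within $O(1/J)$ of this value otherwise. The extremal constraints are the mean and Hermitian second moments of a complex vector. For Hellinger distance, the worst-case exponent is $\min\{(J-1)/2,2\}$ for every $J$. The lower bounds apply to arbitrary finite summaries. For relative entropy, they bound the number of bits that any valid procedure must keep in order to gather evidence at a rate within $\epsilon$ of optimal.

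## 1 Introduction

Let $\mathcal X=[0,1]^K$, and let $g:\mathcal X\to\mathbb R^J$ be continuous, with $1,g_1,\dots,g_J$ linearly independent. For a divergence $D$ and a distribution $P\in\mathcal P(\mathcal X)$, consider
$$I_P(\mu)=\inf\{D(P,Q):\ Q\in\mathcal P(\mathcal X),\ \mathbb E_Q[g(X)]=\mu\}.$$
We call $I_P$ the *profile* of $P$. Throughout, $D$ is relative entropy or the squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dQ})^2$.

For relative entropy, $I_P(\mu)$ is known as $\mathrm{KL}_{\inf}$. It is the best rate at which observations from $P$ can provide evidence against the hypothesis $\mathbb E[g(X)]=\mu$. Sublevel sets of the empirical profile form confidence sequences, so one needs the profile at many values of $\mu$ at once.

Building on Honda and Takemura (2010), Shekhar and Agrawal (2026) obtain duals for such quantities by rounding $P$ to a grid and letting the mesh vanish. They prove convergence without a rate. We ask how far this step can be improved, even if the support and weights are chosen after seeing $P$.

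**Definition 1.1.** Fix a closed ball $\mathcal U$ of positive radius in the interior of $\mathcal M=\operatorname{conv}g(\mathcal X)$, and let $\Delta(P,P')=\sup_{\mu\in\mathcal U}|I_P(\mu)-I_{P'}(\mu)|$.

- $N(\epsilon)$ is the least $N$ such that every $P$ admits a distribution $P'$ with at most $N$ atoms and $\Delta(P,P')\le\epsilon$.
- $H(\epsilon)$ is the base-two logarithm of the least number of functions on $\mathcal U$ such that every profile is uniformly within $\epsilon$ of one of them.

Thus $N$ counts atoms, while $H$ counts the bits in an arbitrary summary of $P$.

### 1.1 Related Work and Overview of Results

The cost of evaluating $\mathrm{KL}_{\inf}$ has led to approximations by finitely many moments (Honda and Takemura, 2012) and by online updates (Baudry et al., 2023). We know of no earlier determination of $N$ or $H$.

The closest results concern other integrands. Approximating $\mathbb E_P|\langle a,X\rangle|$ for all unit vectors $a\in\mathbb R^d$ takes $\epsilon^{-2(d-1)/(d+2)}$ atoms, up to logarithms (Bourgain et al., 1989; Matoušek, 1996). Li et al. (2023) extend this lower bound to arbitrary data structures. Probabilities of half-spaces take $\epsilon^{-2d/(d+1)}$ points (Matoušek, 1995). These exponents are $2-\Theta(1/d)$. The dual of $\mathrm{KL}_{\inf}$ involves only *nonnegative* affine functions of $g$, and we show that its exponent is $2-\Theta(1/\sqrt J)$.

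We borrow the Fourier method for lower bounds from discrepancy theory (Beck and Chen, 1987), and the use of discrepancy to halve a sample from work on coresets (Karnin and Liberty, 2019; Phillips and Tai, 2020). The square root is related to the one in bounds for the log-rank problem (Lovett, 2016; Sudakov and Tomon, 2023; Hunter et al., 2024). Those arguments find a large constant submatrix, whereas we need an exact decomposition across all scales. Our proof of it uses a discrete version of stochastic localization, in the spirit of Eldan et al. (2022).

**Overview of results.** For the mean constraint, $N(\epsilon)\asymp\log^{2K}(1/\epsilon)$ and $H(\epsilon)\asymp\log^{2K+1}(1/\epsilon)$. For general constraints the growth can be polynomial. The table gives the exponent of $1/\epsilon$, which is the same for $N$ and $H$.

| Constraint | Relative entropy | Squared Hellinger |
|---|---|---|
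| All first and second moments (a worst case among $C^2$ constraints on $[0,1]^K$) | $\min\{\frac K2,\frac{2K}{K+2}\}$ | $\min\{\frac K2,2\}$ |
| Worst case over $K$ and continuous $g$ with $J$ components | $2-\frac{2}{\sqrt{J+1}}$, if $J+1$ is a square | $\min\{\frac{J-1}2,2\}$ |

**Organization.** Section 2 treats the mean and then proves the lower bound for second moments. Section 3 gives the upper bounds and the main result, Theorem 3.3. Section 4 draws the statistical consequences. The longer proofs are in the appendices.

## 2 Warmup: The Mean Constraint

We first set up tools that apply to general $g$. Put $\beta=1$ and $\phi(u)=\log u$ for relative entropy. Put $\beta=2$ and $\phi(u)=1-1/u$ for Hellinger distance. In both cases $\phi'(u)=u^{-\beta}$. We write $Pf=\int f\,dP$. Positive constants $c,C$ may depend on $g$ and $\mathcal U$, and $\epsilon$ is always sufficiently small.

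Let $\mathcal A$ be the cone of affine functions on $\mathbb R^J$ that are nonnegative on $\mathcal M$. We write $\ell[\mu]$ for the value of $\ell$ at $\mu$, and set $\ell(x)=\ell[g(x)]$ and $\|\ell\|=\max_x|\ell(x)|$. By compactness, there is a $B\ge1$ with $\|\ell\|\le B\,\ell[\mu]$ for all $\ell\in\mathcal A$ and $\mu\in\mathcal U$.

The following duality is not new; compare Borwein and Lewis (1991) and Shekhar and Agrawal (2026). We include a proof because we need the optimality conditions.

**Proposition 2.1.** *For $\mu\in\mathcal U$,*
$$I_P(\mu)=\max_{\ell\in\mathcal A}G_P(\ell),\qquad G_P(\ell)=P\phi(\ell)+1-\ell[\mu].$$
*Every maximizer satisfies $P\ell^{-\beta}\le1$ and $\|\ell\|\le B$. If $\ell>0$ and $\ell^{-\beta}P$ is a probability measure under which $g$ has mean $\mu$, then $\ell$ is a maximizer.*

The condition $P\ell^{-\beta}\le 1$ limits the mass near the singularity of $\phi$. The next two lemmas use it to reduce upper and lower bounds to linear problems.

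**Lemma 2.2.** *Let $\mathcal A_P=\{\ell\in\mathcal A:\|\ell\|\le B,\ P\ell^{-\beta}\le4\}$. For every $h>0$,*
$$\Delta(P,P')\le 2h+3\sup_{\ell\in\mathcal A_P}|(P-P')\phi(\ell+h)|.\tag{1}$$
*Consequently, $\Delta(P,P_j)\to0$ whenever $P_j\to P$ weakly, and*
$$H(2\epsilon)\le C\,N(\epsilon)\log(1/\epsilon).\tag{2}$$

**Lemma 2.3.** *Let $g$ be polynomial, and let $\mathcal L\subset\mathcal A$ consist of strictly positive functions of norm one. Let $\mathcal R$ be a finite family of nonnegative measures on $\mathcal X$ with equal total mass. Suppose that:*

1. *$R\ell^{-\beta}\le1$ for all $R\in\mathcal R$ and $\ell\in\mathcal L$;*
2. *for any distinct $R,R'\in\mathcal R$, some $\ell\in\mathcal L$ has $|(R-R')\phi(\ell)|\ge\epsilon$.*

*Then $H(c\epsilon)\ge c\log|\mathcal R|$, with $c$ independent of $\mathcal L$, $\mathcal R$ and $\epsilon$.*

These tools settle the mean constraint.

**Theorem 2.4.** *For $g(x)=x$ and either divergence,*
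$$N(\epsilon)\asymp\log^{2K}(1/\epsilon),\qquad H(\epsilon)\asymp\log^{2K+1}(1/\epsilon).$$

The upper bound refines the mesh geometrically toward the faces of the cube and matches moments in each cell. For the lower bound, the dual objective becomes a convolution in logarithmic coordinates. In each coordinate it resolves about $\log(1/\epsilon)$ locations and as many frequencies. The details are in Appendix B.4.

### 2.1 Beyond the Mean

Once second moments are constrained, a function in $\mathcal A$ can vanish inside the cube. This forces polynomial growth.

**Theorem 2.5.** *Let $g$ be polynomial, and let $1\le r\le\min\{K,2\beta\}$ be an integer. Suppose there is a random $K\times r$ matrix $V$ with orthonormal columns such that:*

1. *$Ve$ is uniform on the unit sphere for every unit vector $e\in\mathbb R^r$;*
2. *all functions $x\mapsto|V^Tx-a|^2$, $a\in\mathbb R^r$, lie in the span of $1,g_1,\dots,g_J$.*

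*Then*
$$H(\epsilon)\ge c\,\big(\epsilon\log(1/\epsilon)\big)^{-2K/(K+4-r)}.$$

By (2), the same bound holds for $N$ up to a logarithm. Appending further monomials to $g$ preserves the hypotheses.

**Corollary 2.6.** *Up to logarithmic factors, $N(\epsilon)$ and $H(\epsilon)$ are at least $\epsilon^{-\kappa}$ in the following cases.*

1. *If $g$ lists all monomials of degree one and two, then $\kappa=\min\{K/2,2K/(K+2)\}$ for relative entropy and $\kappa=\min\{K/2,2\}$ for Hellinger distance.*
2. *If $g(x)=(x,|x|^2)$ and $K\le2\beta$, then $\kappa=K/2=(J-1)/2$.*
3. *Let $K=2(m-1)$ with $m\ge2$, and identify $x$ with $z\in\mathbb C^{m-1}$. If $g$ lists the independent real coordinates of $z$ and $zz^*$, then $J=m^2-1$ and $\kappa=2-2/m$.*

*Proof.* In the first two cases, take $V$ uniformly distributed, with $r=\min\{K,2\beta\}$. In the third, take $r=2$ and $V=(v,iv)$, where $v$ is uniform on the unit sphere of $\mathbb C^{m-1}$. Then $|V^Tx-a|^2=|v^*z-a|^2$ is affine in $(z,zz^*)$. ∎

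## 3 The General Upper Bound

We now show that the complex example has the largest possible exponent for relative entropy. The values $\ell(x)+s$ form a positive matrix of rank at most $J+1$. The main step decomposes the entrywise reciprocal of any such matrix. Let
$$q_d=\frac{\sqrt d+1}{\sqrt d-1}.$$

**Theorem 3.1.** *Let $d\ge2$ and $1<q<q_d$. Let $W$ be a finite matrix with positive entries and rank at most $d$. Let $\mathbb E$ denote expectation under a product distribution of full support on its entries. Then there are finitely many nonnegative vectors $a_i,b_i$ with*
$$\frac1{W(x,y)}=\sum_i a_i(x)b_i(y),\qquad \sum_i\big(\mathbb E[a_i^q\,b_i^q\,W^{q+1}]\big)^{1/q}\le C(d,q)\,(\mathbb EW)^{1/q}.$$

The constant depends neither on the size of $W$ nor on its smallest entry. The proof tilts rows and columns by opposite random perturbations. This decreases a weighted $L_q$ norm at the rate $\sum_j(q\sigma_j^2-(q-1)\sigma_j)$, where the $\sigma_j$ are singular values of a rescaled, truncated copy of $W$. Positivity makes one singular value close to $1$. That term outweighs the other $d-1$ when $q<q_d$.

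**Theorem 3.2.** *Let $g$ be continuous, and write $L=\log(1/\epsilon)$.*

- **(a)** *For relative entropy, let $d=\max\{J+1,9\}$. Then $N(\epsilon)\le C_\kappa\,\epsilon^{-\kappa}$ for every $\kappa>2-2/\sqrt d$.*
- **(b)** *For Hellinger distance, $N(\epsilon)\le C\epsilon^{-2}L$.*
- **(c)** *For both divergences, $N(\epsilon)\le C\epsilon^{-(J-1)/2}L^{J+1}$.*
- **(d)** *If $g$ is $C^2$ on a neighborhood of $\mathcal X$, then $N(\epsilon)\le C\epsilon^{-K/2}L^J$ for both divergences. For relative entropy and $K\ge2$, such a $g$ also satisfies $N(\epsilon)\le C\epsilon^{-2K/(K+2)}L^3$.*

Only part (a) uses Theorem 3.1. Part (d), inequality (2) and Corollary 2.6(1) give the first row of the table. The proofs are in Appendix C.

### 3.1 The Worst Case over $J$ Constraints

Let $\kappa_J$ be the infimum of all $\kappa\ge0$ such that $N(\epsilon)=O(\epsilon^{-\kappa})$ for every $K$, every continuous $g$ with $J$ components, and every $\mathcal U$. The implied constant may depend on these choices.

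**Theorem 3.3.** *For relative entropy and every $J\ge1$,*
$$2-\frac2{\lfloor\sqrt{J+1}\rfloor}\ \le\ \kappa_J\ \le\ 2-\frac2{\lceil\sqrt{J+1}\rceil}.$$
*In particular, $\kappa_J=2-2/\sqrt{J+1}$ when $J+1$ is a perfect square. For Hellinger distance and every $J\ge1$,*
$$\kappa_J=\min\{(J-1)/2,\ 2\}.$$
*The same statements hold with $H$ in place of $N$.*

*Proof.* For relative entropy, the upper bound is Theorem 3.2(c) when $J\le3$ and Theorem 3.2(a) when $J\ge4$. The lower bound is trivial for $J\le2$. Otherwise, apply Corollary 2.6(3) with $m=\lfloor\sqrt{J+1}\rfloor$, and append monomials until there are $J$ constraints.

For Hellinger distance, the upper bound is Theorem 3.2(b,c). For $J\ge2$, the lower bound is Corollary 2.6(2) with $K=\min\{J-1,4\}$, again with appended monomials. Inequality (2) transfers the upper bounds to $H$. ∎

## 4 Statistical Applications

In this section, $D$ is relative entropy and the observations are i.i.d.

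**Inference from a summary.** Our lower bounds also restrict procedures that never compute a divergence.

**Definition 4.1.** For each $n$, a *$b$-bit procedure* maps $X_1,\dots,X_n$, possibly at random, to a message in $\{0,1\}^b$. A deterministic decoder turns the message into a function $p_n:\mathcal U\to[0,1]$.

The procedure is *valid* if $Q^n(p_n(\mu)\le\alpha)\le\alpha$ for all $n$, $\alpha$ and $\mu$, and all $Q$ with $Qg=\mu$. It is *$\epsilon$-efficient* if, for every $P$ and every $\mu\in\mathcal U$,
$$P^n\big(-\tfrac1n\log p_n(\mu)\ge I_P(\mu)-\epsilon\big)\to1.$$

**Proposition 4.2.** *Every valid $\epsilon$-efficient procedure has $b\ge H(2\epsilon)$. Conversely, there is such a procedure with $b=\lceil H(\epsilon/3)\rceil$ whose p-values are also valid uniformly over time.*

The proof is in Appendix D. Thus $\epsilon$-efficient inference about the mean takes $\Theta(\log^{2K+1}(1/\epsilon))$ bits. Joint inference about first and second moments takes $\epsilon^{-2K/(K+2)}$ bits for $K\ge2$, up to logarithms.

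**Sequential estimation of the mean.** The construction in Theorem 2.4 preserves a fixed list of integrals, so it can be reapplied after each observation without accumulating error. Fix a horizon $n$, and let $\widehat P_t$ be the empirical distribution at time $t$. In exact arithmetic, $O(\log^{2K}n)$ weighted points then determine $t\,I_{\widehat P_t}(\mu)$ to within $1$, for all $t\le n$ and $\mu\in\mathcal U$. On this range, the test and confidence sequence of Shekhar and Agrawal (2026) can be run from these points after raising the threshold by $1$.

## 5 Conclusion and Future Work

Under mean constraints, discretization needs only polylogarithmically many atoms. Under second-moment constraints, every summary has polynomial size in the worst case. For $\mathrm{KL}_{\inf}$, Hermitian second moments have the largest exponent among all systems with the same number of constraints.

We have not determined $\kappa_J$ for relative entropy when $J\ge4$ and $J+1$ is not a square. The subpolynomial factors, other $f$-divergences, and constraint values approaching the boundary of $\mathcal M$ are also left open.

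## A Additional Background

**Fact A.1** (Richter, 1957). Given a finite measure on a set $E$ and $k$ integrable functions, some nonnegative measure on at most $k$ points of $E$ gives the same $k$ integrals.

**Fact A.2** (Factorization norm). Let $\gamma_2(A)$ be the minimum of $\max_x|u_x|\max_y|v_y|$ over factorizations $A(x,y)=\langle u_x,v_y\rangle$. It is a norm, it is submultiplicative under entrywise products, and it is at most the largest Euclidean norm of a column.

1. (Lee et al., 2008.) $\gamma_2(A)$ is the supremum, over positive probability vectors $p,\pi$, of the trace norm of $\operatorname{diag}(\sqrt p)A\operatorname{diag}(\sqrt\pi)$. This weighted trace norm is at most $(\operatorname{rank}(A)\,\mathbb E_{p\times\pi}A^2)^{1/2}$.
2. (Banaszczyk, 1998; Matoušek et al., 2020.) If $A$ has $m$ columns, there are signs $\sigma_x$ with $\max_y|\sum_x\sigma_xA(x,y)|\le C\gamma_2(A)\sqrt{\log(2m)}$.

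**Fact A.3** (Arya et al., 2024). Let $\mathcal M\subset\mathbb R^J$, $J\ge2$, be a convex body with centroid $0$, and let $0<\eta\le1$. Then $\mathcal M$ is covered by at most $C_J\eta^{-(J-1)/2}$ centrally symmetric convex bodies, each of which stays inside $(1+\eta)\mathcal M$ when doubled about its center.

**Fact A.4** (Gilbert–Varshamov). The cube $\{0,1\}^n$ contains at least $e^{n/8}$ points at pairwise Hamming distance at least $n/4$.

## B Deferred Proofs from Section 2

### B.1 Proof of Proposition 2.1

For $a,b\ge0$, the supremum of $a\phi(u)+b(1-u)$ over $u>0$ equals $a\log(a/b)-a+b$ when $\beta=1$, and $(\sqrt a-\sqrt b)^2$ when $\beta=2$. It is attained when $b=au^{-\beta}$, and at the endpoint $u=0$ if $a=0$.

Apply this to the densities of $P$ and a feasible $Q$, and integrate. This gives $G_P(\ell)\le D(P,Q)$. Equality holds if $\ell>0$ $P$-almost surely and $Q=\ell^{-\beta}P+Q_1$ with $Q_1$ carried by $\{\ell=0\}$. The last assertion of the proposition follows.

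The function $G_P$ is upper semicontinuous, tends to $-\infty$ as $\|\ell\|\to\infty$, and vanishes at $\ell=1$. It therefore has a maximizer $\ell$, which is positive $P$-almost surely. Differentiate along $\ell+tk$ as $t\downarrow0$, using monotone convergence, and also along $t\ell$. We get
$$P(k\ell^{-\beta})\le k[\mu]\quad\text{for all }k\in\mathcal A,\qquad\text{with equality at }k=\ell.$$

The convex cone generated by the point evaluations is closed. By separation, the functional $k\mapsto k[\mu]-P(k\ell^{-\beta})$ is therefore integration against a nonnegative measure $Q_1$ on $\mathcal X$. Since $Q_1\ell=0$, the measure $Q=\ell^{-\beta}P+Q_1$ is feasible and attains equality.

Taking $k=1$ gives $P\ell^{-\beta}\le1$. Hence $\ell[\mu]=P\ell^{1-\beta}\le1$ and $\|\ell\|\le B$. ∎

### B.2 Proof of Lemma 2.2

Fix $\mu$. Let $\ell,\ell'$ be maximizers for $P,P'$, with values $I,I'$, and let $e$ be the supremum in (1). Adding $h$ to a function lowers its objective by at most $h$, so
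$$I'\ge G_{P'}(\ell+h)\ge I-h-e.$$
The midpoint $\bar\ell=(\ell+\ell')/2$ is at least $\ell/2$, so it belongs to $\mathcal A_P$. By concavity,
$$I+e\ge G_{P'}(\bar\ell+h)\ge\tfrac12(I-h-e)+\tfrac12(I'-h).$$
These two inequalities prove (1). For fixed $h$, the functions $\phi(\ell+h)$ with $\|\ell\|\le B$ are uniformly bounded and equicontinuous. This gives weak continuity.

For (2), take $h=\epsilon/4$, so that $|\phi|\le C/\epsilon$ and $\phi'\le C/\epsilon^2$ on $[h,B+h]$. Given a distribution with $N$ atoms $x_i$, move each $g(x_i)$ to a $c\epsilon^3$-net of $g(\mathcal X)$. Move the weights to a $c\epsilon^2$-net of the simplex in $\ell_1$. By (1), the profile changes by at most $\epsilon$. There are at most $(1/\epsilon)^{CN}$ possible outcomes. ∎

### B.3 Proof of Lemma 2.3

**Step 1: Background measures.** Let $\ell_0\in\mathcal A$ have norm one. It is a nonzero polynomial on $\mathcal X$, so $\{\ell_0>0\}$ is dense. The convex hull of the image of this set under $g$ therefore contains the interior of $\mathcal M$.

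Choose a finitely supported distribution $Q_0$ on $\{\ell_0>0\}$ such that $Q_0g$ is the center of $\mathcal U$. Set $S=\ell_0^\beta Q_0$. If $\ell>0$ is near $\ell_0$, $\eta$ is small, and $R\ell^{-\beta}\le1$, then $\ell^{-\beta}(S+\eta R)$ is close to $Q_0$ in total variation. In particular, its mass is at most $2$, and its normalized $g$-mean lies in $\mathcal U$.

By compactness, finitely many such neighborhoods $O_1,\dots,O_k$ cover the elements of $\mathcal A$ of norm one. Let $S_1,\dots,S_k$ be their measures, and choose a common $\eta\le1$. These choices depend only on $g$ and $\mathcal U$.

**Step 2: Separation.** Define distributions $P_{i,R}=(S_i+\eta R)/z_i$. The normalizer $z_i$ does not depend on $R$. It lies in $[c,2]$, because each $R$ has mass at most one.

Given $R\ne R'$, choose their order and $\ell\in\mathcal L$ so that $(R'-R)\phi(\ell)\ge\epsilon$. Choose $i$ with $\ell\in O_i$, and put $t=(P_{i,R}\ell^{-\beta})^{1/\beta}\le C$. Then $(t\ell)^{-\beta}P_{i,R}$ is a distribution with $g$-mean $\mu\in\mathcal U$. By Proposition 2.1, $t\ell$ is optimal for $P_{i,R}$ at $\mu$. It is also feasible for $P_{i,R'}$, so
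$$I_{P_{i,R'}}(\mu)-I_{P_{i,R}}(\mu)\ge t^{1-\beta}\frac{\eta}{z_i}(R'-R)\phi(\ell)\ge c_1\epsilon.$$

Approximate the $k$ profiles associated with each $R$ by members of an optimal $(c_1\epsilon/3)$-cover. Distinct measures receive distinct $k$-tuples. Hence $kH(c_1\epsilon/3)\ge\log_2|\mathcal R|$. ∎

### B.4 Proof of Theorem 2.4

By (2), it suffices to bound $N$ above and $H$ below. The following lemma holds for every continuous $g$.

**Lemma B.1.** *Let $0<h\le1/2$. Suppose $\mathcal X$ is partitioned into $M$ Borel cells such that $\sup(\ell+h)\le3\inf(\ell+h)$ on each cell, for all $\ell\in\mathcal A$ with $\|\ell\|\le B$. Then $N(8h)\le CM\log^J(1/h)$.*

*Proof.* On a cell, $\ell+h$ takes values in $[u_0/3,u_0]$ for some $u_0\ge h$. The degree-$p$ Taylor polynomial of $\phi$ at $u_0$ has error at most $3(2/3)^{p+1}/h$ there. This is at most $h$ for some $p\le C\log(1/h)$.

By Fact A.1, we may replace $P$ on each cell by at most $(p+1)^J$ atoms, preserving the integrals of all polynomials in $g$ of degree at most $p$. The supremum in (1) is then at most $2h$. ∎

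**Step 1: The upper bound.** Choose $k=O(\log(1/h))$ with $B2^{-k}\le h$. Cut each coordinate at $2^{-i}$ and $1-2^{-i}$ for $1\le i\le k$.

Any $\ell\in\mathcal A$ with $\|\ell\|\le B$ can be written as $c_0+\sum_jc_jy_j$. Here $y_j\in\{x_j,1-x_j\}$, and the coefficients are nonnegative with sum at most $B$. On each cell, $\sup y_j\le2\inf y_j+2^{-k}$, so $\sup(\ell+h)\le2\inf(\ell+h)$. Lemma B.1 applies with $M=(2k)^K$ and $J=K$.

**Step 2: Bump sums.** Fix a nonzero $\psi\in C_c^\infty((0,1)^K)$. Let $\omega=(\nabla^2)^K\psi$, where $\nabla^2$ is the Laplacian, and scale $\psi$ so that $|\omega|\le1$. Then $\omega\ne0$ and $\int\omega=0$. A *bump sum at scale $\delta$* is a finite sum
$$F(x)=\sum_{z\in\mathbb Z^K}a_z\,\omega(x/\delta-z).$$
The supports are disjoint, so $\|F\|_2^2=c\delta^K\sum a_z^2$ and $\|\nabla F\|_2=C\|F\|_2/\delta$. By Plancherel's identity and Markov's inequality, there is a constant $A_0$ with
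$$\int_{|\xi|\le A_0/\delta}|\widehat F(\xi)|^2\,d\xi\ge c\|F\|_2^2.\tag{3}$$

**Step 3: A convolution estimate.** Let $L$ be a large integer. Take $\delta=1/L$, indices $z\in\{0,\dots,L^2-1\}^K$, and coefficients $a_z\in\{i2^{-L}:0\le i<2^L\}$. This gives $2^{L^{2K+1}}$ bump sums $F_a$ supported in $[0,L]^K$. The difference $F$ of two distinct ones satisfies $|F|\le1$ and $\|F\|_2\ge e^{-CL}$.

Set $k(s)=\phi(1+\sum_je^{s_j})$ and $U=k*F$. Apply $\partial_1\cdots\partial_K$ to $k$ if $\beta=2$, and apply $(\partial_1+\dots+\partial_K)\partial_1\cdots\partial_K$ if $\beta=1$. In both cases the result is, up to sign,
$$\Lambda(s)=\frac{K!\,e^{s_1+\dots+s_K}}{(1+\sum_je^{s_j})^{K+1}}\le K!\,e^{-|s|_\infty}.$$
This is the density of $(\log(E_j/E_0))_{j\le K}$ for independent standard exponentials $E_j$. Since $|\Gamma(1+iy)|^2=\pi y/\sinh(\pi y)$,
$$|\widehat\Lambda(\xi)|=\Big|\Gamma\Big(1+i\sum_j\xi_j\Big)\Big|\prod_j|\Gamma(1-i\xi_j)|\ge ce^{-C|\xi|}.$$

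Replace each directional derivative above by its difference quotient with step $\eta=c/L$, and call the resulting operator $\mathsf D$. Then $\mathsf DU=\pm\Lambda*F*\lambda$ for a probability measure $\lambda$ on $[-2\eta,2\eta]^K$. For $c$ small, $|\widehat\lambda|\ge1/2$ on $|\xi|\le A_0L$. Using (3) for the first bound and the decay of $\Lambda$ for the second,
$$\|\mathsf DU\|_2\ge e^{-C_1L},\qquad |\mathsf DU(t)|\le CL^Ke^{L-|t|_\infty}.$$

Put $A_1=C_1+3$. For large $L$, the $L_2$ norm of $\mathsf DU$ outside $\{|t|_\infty\le A_1L-1\}$ is at most $e^{-C_1L}/2$. Thus $|\mathsf DU|\ge e^{-CL}$ somewhere in that cube. Expanding the differences gives
$$\max_{|t|_\infty\le A_1L}|U(t)|\ge e^{-CL}.$$

**Step 4: The lower bound.** Let $\rho=L^{-K}(K+1)^{-2}e^{-2A_1L}$. Let $R_a$ be the image of the measure $\rho(1+F_a(y))\,dy$ on $[0,L]^K$ under $x_j=e^{-y_j}$. For $|t|_\infty\le A_1L$, put
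$$\ell_t(x)=\frac{1+\sum_je^{t_j}x_j}{1+\sum_je^{t_j}}.$$
These functions have norm one, and $R_a\ell_t^{-\beta}\le1$. With $F=F_a-F_{a'}$, we have $|(R_a-R_{a'})\phi(\ell_t)|\ge\rho|U(t)|$. Lemma 2.3 gives $H(e^{-CL})\ge cL^{2K+1}$, and monotonicity of $H$ completes the proof. ∎

### B.5 Proof of Theorem 2.5

**Step 1: The family.** Let $1/\delta$ be a large integer. By Fact A.4, there are at least $\exp(\delta^{-K}/8)$ bump sums $F_\sigma$ at scale $\delta$, supported in $\mathcal X$ and with coefficients in $\{0,1\}$, whose pairwise differences have $L_2$ norm of order one.

For $|a|\le\sqrt K$, set $\ell_{V,a}(x)=|V^Tx-a|^2+\delta^2$. These functions lie in $\mathcal A$, with norms between $1/4$ and $4K+1$. Since $r\le2\beta$,
$$\int_{\mathcal X}\ell_{V,a}^{-\beta}\,dx\le C\int_{z\in\mathbb R^r,\ |z|\le2\sqrt K}(|z|^2+\delta^2)^{-\beta}dz\le C\delta^{r-2\beta}\log(1/\delta).\tag{4}$$

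**Step 2: Projections.** Let $F$ be the difference of two distinct members of the family. Let $F_V$ be the density of the image of $F\,dx$ under $V^T$. It has integral zero and is supported in $|a|\le\sqrt K$, and $\widehat{F_V}(\eta)=\widehat F(V\eta)$.

Polar coordinates and the first hypothesis give, for every $w\ge0$,
$$\mathbb E\int_{\mathbb R^r}|\widehat F(V\eta)|^2w(|\eta|)\,d\eta=c\int_{\mathbb R^K}|\widehat F(\xi)|^2w(|\xi|)\,|\xi|^{r-K}d\xi.\tag{5}$$
By the choice of $\omega$, we have $|\widehat F|=(\delta|\xi|)^{2K}|\widehat\Psi|$, where $\Psi$ is the corresponding sum of copies of $\psi$ and $\|\Psi\|_2\le C$. Take $w=1$ in (5). Use this identity for $|\xi|\le1/\delta$, and use $|\xi|^{r-K}\le\delta^{K-r}$ elsewhere. We obtain $\mathbb E\|F_V\|_2^2\le C\delta^{K-r}$, and hence
$$\mathbb E\|F_V\|_1\le C\delta^{(K-r)/2}.\tag{6}$$

**Step 3: Energy.** For both divergences, $\phi(u)=\int_0^\infty(e^{-t}-e^{-tu})t^{\beta-2}dt$. Since $F_V$ has integral zero, the Fourier transform of the Gaussian gives
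$$\begin{aligned}\mathcal E_V&:=-\iint\phi(|a-b|^2+\delta^2)F_V(a)F_V(b)\,da\,db\\&=c\int_0^\infty e^{-t\delta^2}t^{\beta-2-r/2}\int|\widehat F(V\eta)|^2e^{-|\eta|^2/(4t)}\,d\eta\,dt.\end{aligned}$$
Keep only $t\in[\delta^{-2},2\delta^{-2}]$ and $|\eta|\le A_0/\delta$. By (3) and (5),
$$\mathbb E\,\mathcal E_V\ge c\,\delta^{2-2\beta+r}\,\delta^{K-r}.$$
On the other hand, $\mathcal E_V\le\|F_V\|_1\sup_{|a|\le\sqrt K}|\int F\phi(\ell_{V,a})\,dx|$. Together with (6), this yields
$$\sup_{V,a}\Big|\int F\,\phi(\ell_{V,a})\,dx\Big|\ge c\,\delta^{(K+r)/2+2-2\beta}.\tag{7}$$

**Step 4: Conclusion.** Let $R_\sigma=\rho(1+F_\sigma)\,dx$ on $\mathcal X$, where $\rho=c\,\delta^{2\beta-r}/\log(1/\delta)$. Normalizing the functions $\ell_{V,a}$ changes (4) and (7) only by constant factors. Lemma 2.3 therefore gives
$$H\big(c\,\delta^{(K+4-r)/2}/\log(1/\delta)\big)\ge c\,\delta^{-K}.$$
Solving for $\delta$ proves the theorem. ∎

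## C Deferred Proofs from Section 3

Products and functions of matrices are taken entrywise in this appendix.

### C.1 Proof of Theorem 3.1

**Step 1: An extremal matrix.** Define the norm $\|T\|=(\mathbb E[|T|^qW])^{1/q}$. Call a matrix of the form $a(x)b(y)W(x,y)$, with $a,b\ge0$, a *piece*. For $T\ge0$, let
$$\mathsf c(T)=\inf\Big\{\sum_i\|T_i\|:\ T=\sum_iT_i\text{ is a finite sum of pieces}\Big\}.$$
This function is subadditive and positively homogeneous. A matrix with one positive entry and zeros elsewhere is a piece, so $\mathsf c(T)\le C'\|T\|$ for some $C'$ depending on the size of $W$.

The function $\mathsf c$ is also upper semicontinuous. Indeed, if $T_j\to T$ and $0<\theta<1$, then $T_j\ge\theta T$ for large $j$. Hence $\limsup\mathsf c(T_j)\le\theta\mathsf c(T)+C'(1-\theta)\|T\|$, and we may let $\theta\uparrow1$.

It follows that $\mathsf c$ attains a maximum $\Gamma<\infty$ on the compact set of nonnegative rank-one matrices of norm one, say at $T_0$. It suffices to show $\Gamma\le C(d,q)$. The theorem then follows by decomposing the all-ones matrix and dividing by $W$.

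**Step 2: Rescaling and truncation.** We work on the rectangle where $T_0>0$, and extend matrices by zero outside it. Let $\nu$ be the distribution with density $T_0^qW$ relative to the product distribution. Let $\nu_1,\nu_2$ be its marginals, and set
$$\overline W(x,y)=\frac{\nu(x,y)}{\nu_1(x)\nu_2(y)}.$$
This matrix is obtained from $W$ by rescaling rows and columns, so its rank is at most $d$. As a kernel from $L_2(\nu_2)$ to $L_2(\nu_1)$, it is a conditional expectation, hence a contraction. Therefore $\overline W=\sum_js_je_j(x)e_j'(y)$ with at most $d$ terms, where $0<s_j\le1$ and both systems are orthonormal.

Let $\eta\in(0,1/4)$ be chosen later, and define
$$S=\Big\{x:\sum_je_j(x)^2\le \frac d\eta\Big\},\qquad S'=\Big\{y:\sum_je'_j(y)^2\le \frac d\eta\Big\},\qquad M=\overline W\,\mathbf 1_{S\times S'}.$$
Markov's inequality gives $\nu(S\times S')\ge1-2\eta$. Cauchy–Schwarz gives $0\le M\le d/\eta$. Thus $T_0M$ is a piece, and $\|T_0M\|\le d/\eta$.

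Let $\sigma_1\ge\dots\ge\sigma_d\ge0$ be the singular values of the kernel $M$, which has rank at most $d$. Testing on constant functions shows that $\sigma_1\ge1-2\eta$. The singular value decomposition gives $u_x,v_y\in\mathbb R^d$ with $M(x,y)=\langle u_x,v_y\rangle$ and
$$\mathbb E_\nu|u_x|^2=\mathbb E_\nu|v_y|^2=\sum_j\sigma_j,\qquad \mathbb E_\nu M=\mathbb E_{\nu_1\times\nu_2}M^2=\sum_j\sigma_j^2.\tag{8}$$

**Step 3: A random tilt.** Let $\xi$ be uniform on $\{-1,1\}^d$. For small $s>0$, the matrix
$$T_\xi(x,y)=T_0(x,y)\,(1+s\langle\xi,u_x\rangle)(1-s\langle\xi,v_y\rangle)$$
is nonnegative and has rank one. Moreover, $T_0=\mathbb E_\xi T_\xi+s^2T_0M$. Subadditivity and the definition of $\Gamma$ give
$$\Gamma\le\Gamma\,\mathbb E_\xi\|T_\xi\|+s^2d/\eta.\tag{9}$$
By Taylor expansion and (8),
$$\begin{aligned}\mathbb E_\xi\|T_\xi\|^q&=1+qs^2\,\mathbb E_\nu\Big[-M+\frac{q-1}2|u_x-v_y|^2\Big]+O(s^3)\\&=1-qs^2\lambda+O(s^3),\qquad\text{where }\lambda=\sum_j\big(q\sigma_j^2-(q-1)\sigma_j\big).\end{aligned}$$
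Jensen's inequality now gives $\mathbb E_\xi\|T_\xi\|\le1-s^2\lambda+O(s^3)$. The remainder may depend on the matrices, but these are fixed. Dividing (9) by $s^2$ and letting $s\downarrow0$, we get $\lambda\Gamma\le d/\eta$.

**Step 4: The threshold.** The function $f(\sigma)=q\sigma^2-(q-1)\sigma$ has minimum $-(q-1)^2/(4q)$ and is increasing on $[1/2,\infty)$. Therefore
$$\lambda\ge f(1-2\eta)-\frac{(d-1)(q-1)^2}{4q}.$$
The condition $q<q_d$ is equivalent to $(d-1)(q-1)^2<4q$. Since $f(1)=1$, the right side is positive for some $\eta$ depending only on $d$ and $q$. Hence $\Gamma\le C(d,q)$. ∎

### C.2 Proof of Theorem 3.2(a,b)

We first turn the decomposition into a bound on $\gamma_2$.

**Lemma C.1.** *Let $d\ge9$, $1<q<q_d$, and $0<s\le s_0$. Suppose $A$ has $n$ rows and entries in $[0,B]$, and $A+s$ has rank at most $d$. Then*
$$\gamma_2\Big(\frac s{A+s}\Big)\le C(d,q,B,s_0)\,s^{-1/2}n^{1-q/2}.$$

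*Proof.* Note that $q<q_d\le2$. Fix positive probability vectors $p,\pi$, and put $q'=(q+q_d)/2$. Apply Theorem 3.1 with exponent $q'$ to $W=A+s$. Since $W\ge s$, we obtain a nonnegative decomposition
$$\frac s{A+s}=\sum_ia_i(x)b_i(y),\qquad\sum_i\|a_i\|_{L_{q'}(p)}\|b_i\|_{L_{q'}(\pi)}\le Cs^{-1/q'}\le Cs^{-1/q}.$$

Write each vector as $a=\int_0^\infty\mathbf 1_{\{a>t\}}dt$. By Markov's inequality, $\int_0^\infty p(a>t)^{1/q}dt\le\frac{q'}{q'-q}\|a\|_{L_{q'}(p)}$. Thus
$$\frac s{A+s}=\sum_Rc_R\mathbf 1_R,\qquad c_R\ge0,\qquad\sum_Rc_R|R|^{1/q}\le\Gamma:=Cs^{-1/q}.$$
Here $R$ ranges over products of a row set and a column set, and $|R|=(p\times\pi)(R)$.

Set $\rho=(\Gamma/n)^q$. The weighted trace norm of $\mathbf 1_R$ is $|R|^{1/2}$. The terms with $|R|\ge\rho$ therefore contribute at most $\Gamma\rho^{1/2-1/q}=n\sqrt\rho$.

The remaining terms sum to a matrix with entries in $[0,1]$ and mean at most $\Gamma\rho^{1-1/q}=n\rho$. Its rank is at most $n$, so its weighted trace norm is also at most $n\sqrt\rho$. The total is at most $2\Gamma^{q/2}n^{1-q/2}$, and Fact A.2(1) finishes the proof. ∎

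**Step 1: Halving a sample.** Let $P$ be uniform on $x_1,\dots,x_n$, where $n$ is even and repetitions are allowed. Choose an $n^{-3}$-net of $\mathcal A_P$ with at most $(Cn^3)^{J+1}$ elements. Let $A=(\ell(x_i))$, with rows indexed by $i$ and columns by the net, and let $\Phi=\phi(A+1/n)$.

Pair the rows of $\Phi$ and take their differences. This at most doubles $\gamma_2$. Apply Fact A.2(2), and keep one point of each pair according to its sign. Let $P'$ be uniform on the retained points. Since $\phi'\le n^2$ on $[1/n,\infty)$, inequality (1) with $h=1/n$ gives
$$\Delta(P,P')\le\frac Cn\big(1+\gamma_2(\Phi)\sqrt{\log n}\big).\tag{10}$$

**Step 2: Hellinger distance.** Here $\Phi=1-1/(A+1/n)$. By the definition of $\mathcal A_P$, the columns of $1/(A+1/n)$ have norm at most $2\sqrt n$. Thus $\Delta(P,P')\le C\sqrt{\log(n)/n}$.

**Step 3: Relative entropy.** Fix $1<q<q_d$, and set $s_0=2B\sqrt d$ and $T_s=s/(A+s)$. Then
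$$\Phi=\log(A+s_0)-\int_{1/n}^{s_0}T_s\,\frac{ds}s.$$
Fact A.2(1) gives $\gamma_2(A)\le s_0/2$. The power series of the logarithm therefore shows that the first term has bounded $\gamma_2$ norm.

Next, $T_s^2\le T_s\le s/A$, so the columns of $T_s$ have norm at most $2\sqrt{ns}$. The columns of $A+s$ are affine functions of $g$, so $A+s$ has rank at most $J+1\le d$. By Lemma C.1,
$$\gamma_2(T_s)\le C\min\{s^{1/2}n^{1/2},\ s^{-1/2}n^{1-q/2}\}\le Cn^{(3-q)/4},$$
where the last step bounds the minimum by the geometric mean. Integrating over $s$ and using (10),
$$\Delta(P,P')\le Cn^{-(q+1)/4}\log^{3/2}n.$$

**Step 4: Iteration.** By weak continuity, any distribution is arbitrarily close in $\Delta$ to a uniform distribution on $2^j$ points, for $j$ large. Halve repeatedly until $n$ points remain, where $n$ is a power of two. The errors sum to at most a constant times the bound for the last halving.

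This proves (b). It also proves (a) for every $\kappa>4/(q+1)$, and $4/(q_d+1)=2-2/\sqrt d$. ∎

### C.3 Proof of Theorem 3.2(c,d)

**Part (c).** If $J=1$, then $\mathcal M$ is an interval. Pull back the geometric partition of Appendix B.4 through $g$, and apply Lemma B.1.

If $J\ge2$, translate so that $\mathcal M$ has centroid $0$, and apply Fact A.3 with $\eta=h/B$. For $\ell\in\mathcal A$ with $\|\ell\|\le B$, and for $y\in\mathcal M$,
$$\ell[(1+\eta)y]=(1+\eta)\ell[y]-\eta\,\ell[0]\ge-h.$$
Hence $\ell+h$ is nonnegative on the double of each covering body. By symmetry, its values on the body lie between $1/2$ and $3/2$ times its value at the center. Pull the bodies back through $g$, make them disjoint, and apply Lemma B.1.

**Part (d).** Substitute $x_j=\sin^2\theta_j$. For $\ell\in\mathcal A$ with $\|\ell\|\le B$, the function $u(\theta)=\ell(x(\theta))+h$ is positive on all of $\mathbb R^K$, and its Hessian has norm at most a constant $C_0$. Taylor's inequality at $\theta-\nabla u/C_0$ gives $|\nabla u|^2\le2C_0u$. Thus $\sqrt u$ is $C$-Lipschitz.

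Partition $[0,\pi/2]^K$ into $n=k^K$ equal cubes. For $k\ge C/\sqrt h$, their images satisfy the hypothesis of Lemma B.1. This proves the first bound.

For the second bound, keep this partition for a general $k$, and take $h=1/n$. Write $P=\sum_iw_iP_i$ with at most $2n$ terms, where $w_i\le1/n$ and each $P_i$ is carried by one cell. Draw $X_i\sim P_i$ independently, and set $P'=\sum_iw_i\delta_{X_i}$.

Fix $\ell\in\mathcal A_P$, and let $u_i$ be the supremum of $u$ on the cell of $P_i$. The oscillation $o_i$ of $\log u$ on that cell satisfies
$$o_i\le\frac{C\log n}{k\sqrt{u_i}}.$$
When $k\sqrt{u_i}$ exceeds a large constant, this follows from the Lipschitz bound. Otherwise it follows from $1/n\le u\le B+1$. Since $\sum_iw_i/u_i\le P\ell^{-1}\le4$,
$$\sum_iw_i^2o_i^2\le\frac{C\log^2n}{nk^2}.$$
Apply Hoeffding's inequality with a union bound over an $n^{-2}$-net of $\mathcal A_P$. By (1), some realization satisfies
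$$\Delta(P,P')\le Cn^{-1/2-1/K}\log^{3/2}n+C/n.$$
For $K\ge2$ the first term dominates, which proves the claim. ∎

## D Deferred Proofs from Section 4

### D.1 Proof of Proposition 4.2

**Lower bound.** Fix $P$ and $\mu$, and write $I=I_P(\mu)$. Let $Q$ attain this value, as in Appendix B.1. Consider the event $E_n=\{p_n(\mu)\le e^{-n(I+\epsilon)}\}$. By validity and the law of large numbers,
$$P^n(E_n)\le P^n\Big(\log\frac{dP^n}{dQ^n}>n(I+\epsilon/2)\Big)+e^{n(I+\epsilon/2)}Q^n(E_n)\to0.$$
Together with efficiency, this shows that $-n^{-1}\log p_n(\mu)$ is within $\epsilon$ of $I_P(\mu)$ with probability tending to one.

Take a maximal family of profiles at pairwise distance greater than $2\epsilon$. It is finite because $H(\epsilon)<\infty$. It is also a $2\epsilon$-cover, so it has at least $2^{H(2\epsilon)}$ members. For each pair, choose a value of $\mu$ at which the two profiles differ by more than $2\epsilon$.

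For large $n$, each member has a message for which $-n^{-1}\log p_n$ is within $\epsilon$ of that profile at all the chosen values. These messages must be distinct. Hence $b\ge H(2\epsilon)$.

**Upper bound.** Send the index of a function $F$ within $\epsilon/3$ of the empirical profile, and set
$$p_n(\mu)=\min\big\{1,\ e(n+1)^Je^{-n(F(\mu)-\epsilon/3)}\big\}.$$
This procedure is $\epsilon$-efficient by the weak continuity in Lemma 2.2.

Validity follows from the usual mixture argument (Agrawal et al., 2021). Let $Z_n$ be the uniform average of $\prod_{i\le n}\ell(X_i)$ over the $J$-dimensional convex body $\{\ell\in\mathcal A:\ell[\mu]=1\}$. Under the null, $Z_n$ is a nonnegative martingale with mean one.

By Appendix B.1, the dual maximizer for $\widehat P_n$ lies in this body. Restrict the average to the copy of the body shrunk toward that maximizer by the factor $1/(n+1)$. This gives
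$$Z_n\ge(n+1)^{-J}\Big(\frac n{n+1}\Big)^ne^{nI_{\widehat P_n}(\mu)}\ge e^{-1}(n+1)^{-J}e^{n(F(\mu)-\epsilon/3)}.$$
Thus $p_n(\mu)\ge\min\{1,1/Z_n\}$. By Ville's inequality, the null probability that $p_n(\mu)\le\alpha$ for some $n$ is at most $\alpha$. ∎
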